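# On the Uniform Consistency of the Band Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

López-Pintado and Romo stated that the sample band depth is uniformly consistent, both for vectors and over equicontinuous sets of curves. We treat both statements with one elementary covering lemma. In finite dimension it gives a short proof for every distribution, without Vapnik–Chervonenkis classes or U-process theory. The functional statement is false under its original hypothesis of absolutely continuous marginals, as a two-parameter family of curves shows. We prove the exact replacement: when the marginals have no atoms, uniform consistency holds on every equicontinuous set if and only if the population depth is continuous. Continuous Gaussian processes with positive variance at every point satisfy this condition. The original conclusion on the deepest function survives in full. If the population depth has a unique maximizer, then sample maximizers over an equicontinuous set containing it converge to it, whatever the distribution.

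KEY WORDS: Band Depth; Functional Data; Uniform Consistency.

## 1. INTRODUCTION

A depth ranks the curves of a sample from the most central to the most outlying. To use these ranks for inference, one needs the sample depth to approach its population version at many curves simultaneously. For the band depth, this is the main asymptotic claim of López-Pintado and Romo (2006), cited below as LR. Their Theorem 2 covers arbitrary distributions on $\mathbb R^d$. Their Theorem 4 covers distributions on $C(I)$ with absolutely continuous marginals. Its part (i) asserts uniform consistency on equicontinuous sets, and its part (ii) asserts convergence of the deepest function.

The finite-dimensional proof in LR rests on the U-process theory of Arcones and Giné (1993). For absolutely continuous distributions, Cascos and Molchanov (2017) indicated another route, which adapts the treatment of simplicial depth by Dümbgen (1992). Liu, Zhang and Chen (2026) studied weighted band depths on compact subsets of $\mathbb R^d$ under continuous marginals. In function spaces, Chakraborty and Chaudhuri (2014) showed that the band depth can degenerate. Gijbels and Nagy (2015) gave counterexamples to consistency results for the band depth and related depths, together with sufficient conditions; see also Nagy (2012). Kuelbs and Zinn (2015) proved uniform consistency of the half-region depth for processes smoothed by a random vertical shift.

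Our purpose is a short and complete proof of the consistency theorem. **For Theorem 4(i) of LR this cannot be done at full strength, because the statement is false** (Example 1). We replace it by a necessary and sufficient condition. Their Theorem 2 is proved at full strength, and their Theorem 4(ii) is proved without its assumption on the marginals. The probabilistic input for all the consistency proofs is the strong law for a single set of tuples, which we also prove.

The tools are classical. The covering lemma is a form of the bracketing argument of Blum (1955) and DeHardt (1971), and its finite-dimensional application uses the usual Glivenko–Cantelli quantile grid. The role of null boundaries goes back at least to Billingsley and Topsøe (1967), and the argument for maximizers is that of Wald (1949). The closest proof to that of our Theorem 2(i) is the one by Kuelbs and Zinn (2015), who also combine a Lipschitz margin, truncation and compactness. The failure of the functional statement is not our discovery. We have not found the equivalence in Theorem 2(ii) elsewhere, but we could not consult the full text of Gijbels and Nagy (2015), and our example and sufficient conditions may overlap with theirs.

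Section 2 sets up the notation and the common tools. Section 3 deals with vectors and section 4 with curves. Section 5 concludes, and the Appendix contains the proofs.

## 2. THE BAND DEPTH AND A COVERING LEMMA

Let $I$ be either a compact interval or the set $\{1,\dots,d\}$, and give $C(I)$ the supremum norm. In the second case $C(I)=\mathbb R^d$, and every subset is equicontinuous. Let $X,X_1,X_2,\dots$ be independent with Borel distribution $P$ on $C(I)$. Fix $J\ge2$ and take $n\ge J$.

A *tuple* is an element $f=(f_1,\dots,f_j)$ of $C(I)^j$, where $2\le j\le J$. Its band lies between $L_f=\min_i f_i$ and $U_f=\max_i f_i$. On the space of all tuples consider the finite measures

$$\mu=\sum_{j=2}^J P^j,\qquad \mu_n=\sum_{j=2}^J\binom nj^{-1}\sum_{1\le i_1<\dots<i_j\le n}\delta_{(X_{i_1},\dots,X_{i_j})}.$$

With $H_x=\{f: L_f\le x\le U_f\}$, the population and sample band depths of $x$ are

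$$S(x)=\mu(H_x),\qquad S_n(x)=\mu_n(H_x).$$

These are $S_J$ and $S_{n,J}$ in LR. "Almost surely" will mean "on some event of probability one", so suprema need not be measurable. The strong law for U-statistics (Hoeffding, 1961), reproved in the Appendix, gives

$$\mu_n(B)\xrightarrow{a.s.}\mu(B)\quad\text{for each Borel set $B$ of tuples.}\tag{1}$$

**Definition 1.** A Borel set $N$ of tuples *controls* a set $A\subset C(I)$ if $H_y\setminus N$ is the same for all $y\in A$.

**Lemma 1.** If $E$ is covered by finitely many sets, each controlled by a set of $\mu$-measure at most $a$, then almost surely
$$\limsup_{n\to\infty}\ \sup_{y\in E}|S_n(y)-S(y)|\le a.$$

Two kinds of sets are easy to control. Define the *margin* and the *contact mass* by

$$g_x(f)=\min_{t\in I}\min\{x(t)-L_f(t),\,U_f(t)-x(t)\},\qquad \tau(x)=\mu\{g_x=0\}.$$

Thus $\tau(x)$ measures the bands that contain $x$ and touch it. The function $g_x$ is continuous, $H_x=\{g_x\ge0\}$, and $|g_x-g_y|\le\|x-y\|$. Hence

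$$\{|g_x|\le\delta\}\text{ controls }\{y:\|y-x\|<\delta\},\qquad \mu\{|g_x|\le\delta\}\downarrow\tau(x)\text{ as }\delta\downarrow0.\tag{2}$$

Next, let $N_M=\{f:\max_i\|f_i\|>M\}$. If $\|y\|>M$ then $H_y\subset N_M$. Hence

$$N_M\text{ controls }\{y:\|y\|>M\},\qquad \mu(N_M)\downarrow0\text{ as }M\uparrow\infty.\tag{3}$$

The following two propositions hold for every $P$. The second does not need uniform consistency.

**Proposition 1.** The function $S$ is continuous at $x$ if and only if $\tau(x)=0$.

**Proposition 2.** Let $E$ be equicontinuous, with closure $\overline E$. Suppose that $m\in E$ and that $S(x)<S(m)$ for every other $x\in\overline E$. Then, almost surely, every sequence $m_n\in E$ with $\liminf_n S_n(m_n)\ge S(m)$ converges to $m$. This applies in particular to maximizers of $S_n$ over $E$.

## 3. FINITE-DIMENSIONAL VERSION

Here $I=\{1,\dots,d\}$. Our first theorem is Theorem 2 of LR.

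**Theorem 1.** Let $P$ be any probability distribution on $\mathbb R^d$. Then:

*(i)* $\sup_{x\in\mathbb R^d}|S_n(x)-S(x)|\xrightarrow{a.s.}0$.

*(ii)* If $m$ is the unique maximizer of $S$ and $m_n$ maximizes $S_n$ over $\mathbb R^d$, then $m_n\xrightarrow{a.s.}m$.

*(iii)* Suppose also that $P$ has a density that is positive near $m$. Let $\widehat m_n$ be the deepest of $X_1,\dots,X_n$, with ties resolved by averaging. Then $\widehat m_n\xrightarrow{a.s.}m$.

Uniqueness is implicit in part (ii) of the original statement, since a sequence cannot converge to two different maximizers.

The point $m$ need not be the center of symmetric marginals, contrary to Theorem 1(ii) of LR. Take $J=2$, and let $P$ be uniform on the four unit squares with lower left corners $(-2,-2)$, $(-1,0)$, $(0,-1)$ and $(1,1)$. Both marginals are uniform on $[-2,2]$. A band contains $x$ when its two points lie in opposite quadrants around $x$, so $S(0,0)=1/4<3/8=S(1,1)$. The inequality persists after mixing in a small amount of the uniform law on $[-2,2]^2$, which makes the density positive near the origin.

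## 4. FUNCTIONAL VERSION

Now $I$ is a compact interval. Let $\Lambda$ be the compact set of functions $h$ with $\|h\|\le1$ and $|h(s)-h(t)|\le|s-t|$ for all $s,t\in I$.

### 4.1 A Counterexample

**Example 1.** Let $I=[0,1]$, $J=2$ and
$$X(t)=\sigma|t-V|,$$
where $V$ is uniform on $[0,1]$ and $\sigma$ is an independent fair sign. Every $X(t)$ has a density. Nevertheless, for every $n\ge2$ and every sample,
$$\sup_{y\in\Lambda}|S_n(y)-S(y)|\ge\tfrac12 .$$

To see this, let $F=\{V_1,\dots,V_n\}$ and $0<\delta<1/(2n)$, and put $y(t)=(\delta-\operatorname{dist}(t,F))_+$. Then $y\in\Lambda$, and no sample band contains $y$:

- If at most one of the two curves has positive sign, the upper envelope vanishes at a point of $F$, where $y=\delta$.
- If both have positive sign, the lower envelope is positive wherever $y=0$. Such points exist because $2n\delta<1$.

Thus $S_n(y)=0$. On the other hand, a new pair with opposite signs contains $y$ whenever the vertex $V$ of its positive curve satisfies $\operatorname{dist}(V,F)\ge\delta$, because then $0\le y(t)\le|t-V|$. Hence $S(y)\ge\frac12(1-2n\delta)$, and we let $\delta\downarrow0$.

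In this example $\tau(0)\ge1/2$, so the continuity asserted in Theorem 3(iii) of LR fails too. Continuous marginals exclude contact at any fixed time, but they allow contact at a random time.

### 4.2 Asymptotic Results

**Theorem 2.** Let $P$ be a probability distribution on $C(I)$. Then:

*(i)* For every equicontinuous set $E$, almost surely
$$\limsup_{n\to\infty}\ \sup_{x\in E}|S_n(x)-S(x)|\le\sup_{x\in\overline E}\tau(x).$$
In particular, $S_n$ is uniformly consistent on $E$ if $S:C(I)\to\mathbb R$ is continuous at every point of $\overline E$.

*(ii)* Suppose that no $X(t)$ has an atom. Then for each $x\in C(I)$, almost surely
$$\liminf_{n\to\infty}\ \sup_{y\in x+\Lambda}|S_n(y)-S(y)|\ge\tfrac12\tau(x).$$
Consequently, for such $P$, the sample depth is almost surely uniformly consistent on each equicontinuous set if and only if $S$ is continuous on $C(I)$.

*(iii)* If $E$ is equicontinuous, $S$ is uniquely maximized over $C(I)$ at $m\in E$, and $m_n$ maximizes $S_n$ over $E$, then $\|m_n-m\|\xrightarrow{a.s.}0$.

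Part (iii) is Theorem 4(ii) of LR with no condition on the marginals. Part (ii) shows that, under their hypotheses, continuity of $S$ is exactly what must be added to their Theorem 4(i).

Requiring densities for all finite-dimensional marginals would not suffice. Multiply the process of Example 1 by $e^{W(1+t)}$, where $W$ is an independent Brownian motion. Given $(\sigma,V)$, its values at finitely many distinct times other than $V$ have a joint density, so all its finite-dimensional marginals are absolutely continuous. Pairs with opposite signs still contain and touch the zero function. Hence $\tau(0)\ge1/2$ for every $J\ge2$, and by part (ii) consistency fails on $\Lambda$.

The continuity condition does hold for standard models.

**Proposition 3.** Suppose that for each $s\in I$ one can write $X=Y+Zh$, where $h\in C(I)$ is nonrandom with $h(s)>0$, and the real variable $Z$ has a conditional density given the process $Y$. Then $S$ is continuous, and $S_n$ is uniformly consistent on every equicontinuous set. This applies to:

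*(a)* $X=Y+Z$, where $Y$ is any continuous process and $Z$ is independent of $Y$ and has a density;

*(b)* every continuous Gaussian process with $\operatorname{Var}X(t)>0$ for all $t\in I$.

Case (a) is the smoothing used by Kuelbs and Zinn (2015), here with no regularity condition on the density. By case (b), Theorem 4 of LR is correct as stated when $P$ is Gaussian.

## 5. CONCLUSIONS

The band depth is uniformly consistent on any set that can be split into finitely many pieces, within each of which only an arbitrarily small mass of bands can change status. In $\mathbb R^d$ a quantile grid always provides such pieces. For equicontinuous sets of curves, small balls and one unbounded piece provide them when the contact mass vanishes. With atomless marginals, any positive contact mass destroys uniform consistency on a compact set. Convergence to a unique deepest function, within an equicontinuous set containing it, is not affected by this obstruction.

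## APPENDIX: PROOFS

**Proof of (1):** It is enough to consider $B\subset C(I)^j$. Then $\mu_n(B)$ is an average of $\binom nj$ indicators with mean $\mu(B)$. Indicators with disjoint index sets are independent, and a given index set meets at most a fraction $j^2/n$ of all index sets. So $\operatorname{Var}\mu_n(B)\le j^2/n$. Chebyshev's inequality and the Borel–Cantelli lemma give (1) along $n=k^2$. The count $\binom nj\mu_n(B)$ is nondecreasing in $n$, and $\binom{(k+1)^2}{j}\big/\binom{k^2}{j}\to1$, so (1) holds along the whole sequence. ∎

**Proof of Lemma 1:** Let $N$ control $A$, and let $D$ be the common value of $H_y\setminus N$ for $y\in A$. Splitting $H_y$ into $D$ and $H_y\cap N$ gives
$$|S_n(y)-S(y)|\le|\mu_n(D)-\mu(D)|+\max\{\mu_n(N),\mu(N)\}.$$
The right side does not depend on $y\in A$, and by (1) it tends almost surely to $\mu(N)$. Take the maximum over the finitely many sets of the cover. ∎

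**Proof of Proposition 1:** By (2), $|S(y)-S(x)|\le\mu\{|g_x|\le\delta\}$ when $\|y-x\|<\delta$. So $\tau(x)=0$ implies continuity at $x$.

For the converse, $\{g_x=0\}$ is the union of the closed set
$$K=\{f\in H_x: U_f(t)=x(t)\text{ for some }t\}$$
and its analogue for $L_f$. Changing the signs of $X$ and $x$ if necessary, we may assume that
$$\mu(K)\ge\tfrac12\tau(x).\tag{4}$$
For constants $\delta>0$ we have $H_{x+\delta}\subset\{g_x\ge-\delta\}\setminus K$. Therefore $\limsup_{\delta\downarrow0}S(x+\delta)\le S(x)-\mu(K)$, and continuity at $x$ forces $\tau(x)=0$. ∎

**Proof of Proposition 2:** Fix $\eta>0$ and let $R=\{x\in\overline E:\|x-m\|\ge\eta\}$. We may assume that $R$ is not empty, so that $S(m)>0$. Choose $M$ with $\mu(N_M)<S(m)$. For each $x\in R$ choose $\delta>0$ with $\mu\{g_x\ge-\delta\}<S(m)$. This is possible because these sets decrease to $H_x$ as $\delta\downarrow0$. The set $\{g_x\ge-\delta\}$ contains $H_y$ whenever $\|y-x\|<\delta$.

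By the Arzelà–Ascoli theorem, finitely many of these balls cover $R\cap\{\|x\|\le M\}$. Adding $N_M$, we obtain finitely many sets $B_1,\dots,B_k$ of measure less than $S(m)$ such that each $H_y$ with $y\in R$ lies in one of them. By (1), almost surely
$$\limsup_n\ \sup_{y\in R}S_n(y)\le\max_i\mu(B_i)<S(m).$$
Hence $m_n\notin R$ for all large $n$. Apply this with $\eta=1,\frac12,\frac13,\dots$. Finally, maximizers over $E$ satisfy $S_n(m_n)\ge S_n(m)$, and $S_n(m)\to S(m)$ almost surely by (1). ∎

**Proof of Theorem 1:** *(i)* Fix $0<\varepsilon<1$. Let $G$ be the finite set of lower quantiles of all $d$ marginals at the levels $\varepsilon,2\varepsilon,\dots$ below $1$. Each of the open intervals forming $\mathbb R\setminus G$ has probability at most $\varepsilon$ under every marginal. These intervals and the points of $G$ partition $\mathbb R$, so their products partition $\mathbb R^d$ into finitely many cells.

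For a cell $A=A_1\times\dots\times A_d$, let $N$ be the set of tuples with $f_i(k)\in A_k$ for some $i$ and some $k$ such that $A_k$ is an open interval. Then $\mu(N)\le d\varepsilon\sum_{j=2}^Jj\le dJ^2\varepsilon$. If $f\notin N$, the sign ($-$, $0$ or $+$) of each $f_i(k)-y(k)$ is the same for all $y\in A$. These signs decide whether $f\in H_y$, so $N$ controls $A$. Apply Lemma 1 and let $\varepsilon\downarrow0$ along a sequence.

*(ii)* This is Proposition 2 with $E=\mathbb R^d$.

*(iii)* If $g_x(f)=0$ then $f_i(k)=x(k)$ for some $i$ and $k$. Since $P$ has a density, $\tau\equiv0$, and $S$ is continuous by Proposition 1. Almost surely the sample visits every neighborhood of $m$, so $\max_{i\le n}S(X_i)\to S(m)$. By (i), $\max_{i\le n}S_n(X_i)\to S(m)$ as well. Apply Proposition 2 to a deepest sample point that is farthest from $m$. All the deepest sample points then converge to $m$, and so does their average. ∎

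**Proof of Theorem 2:** *(i)* Let $a>\sup_{\overline E}\tau$. By (3), for some $M$ the set $\{\|y\|>M\}$ is controlled by a set of measure at most $a$. By (2), the same is true of an open ball around each point of $\overline E$. By the Arzelà–Ascoli theorem, finitely many of these balls cover $\overline E\cap\{\|y\|\le M\}$. Apply Lemma 1 and let $a$ decrease to $\sup_{\overline E}\tau$ along a sequence. The last assertion follows from Proposition 1.

*(ii)* Since $\Lambda=-\Lambda$, we may again assume (4). Fix $n$ and the observed sample. Choose a nonempty finite set $F\subset I$ that contains, for each sample tuple $f\in K$, a point where $U_f=x$. For $0<\delta\le1$ put
$$y_\delta(t)=x(t)+(\delta-\operatorname{dist}(t,F))_+ ,$$
so that $y_\delta\in x+\Lambda$.

No sample tuple in $K$ belongs to $H_{y_\delta}$, because $y_\delta>x$ on $F$. The finitely many sample tuples outside $H_x$ have $g_x<0$, so they stay outside $H_{y_\delta}$ when $\delta$ is small. Thus, for small $\delta$,
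$$S_n(y_\delta)\le S_n(x)-\mu_n(K).$$

The set $F$ is fixed and the marginals have no atoms, so $\mu$-almost every $f\in H_x$ has $U_f>x$ on $F$. For such $f$, the difference $U_f-x$ is bounded away from zero on a neighborhood of $F$, and hence $f\in H_{y_\delta}$ for all small $\delta$. Fatou's lemma gives $\liminf_{\delta\downarrow0}S(y_\delta)\ge S(x)$.

Combining the two bounds,
$$\sup_{y\in x+\Lambda}\{S(y)-S_n(y)\}\ge S(x)-S_n(x)+\mu_n(K).$$
By (1), the right side tends almost surely to $\mu(K)\ge\frac12\tau(x)$. Since $x+\Lambda$ is equicontinuous, the equivalence follows from this bound, part (i) and Proposition 1.

*(iii)* This is a special case of Proposition 2. ∎

**Proof of Proposition 3:** By Proposition 1 and Theorem 2(i), it is enough to show that $\tau(x)=0$ for every $x$. Cover $I$ by finitely many closed intervals, on each of which one of the functions $h$ is strictly positive. If $g_x(f)=0$, then on one of these intervals, say $Q$, either $\min_Q(U_f-x)=0$ or $\min_Q(x-L_f)=0$.

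Fix $Q$ and $j$, and use the corresponding decomposition $X_i=Y_i+Z_ih$ with independent pairs $(Y_i,Z_i)$. Given $Y_1,\dots,Y_j$, the vector $(Z_1,\dots,Z_j)$ has a density on $\mathbb R^j$. The continuous function
$$\varphi(z)=\min_{t\in Q}\ \max_{i\le j}\,\{Y_i(t)+z_ih(t)-x(t)\}$$
is strictly increasing along every line with direction $(1,\dots,1)$, because $\min_Qh>0$. Its zero set meets each such line at most once, so it is Lebesgue null by Fubini's theorem. Hence $\min_Q(U_f-x)=0$ has $P^j$-probability zero. The lower envelope is treated in the same way, with a strictly decreasing function. Summing over $Q$ and $j$ gives $\tau(x)=0$.

In case (a), take $h\equiv1$. In case (b), take $Z=X(s)$ and $h(t)=\operatorname{Cov}(X(t),X(s))/\operatorname{Var}X(s)$. This function is continuous, since a continuous Gaussian process is continuous in mean square, and $h(s)=1$. The process $Y=X-Zh$ is jointly Gaussian with $Z$ and uncorrelated with it, so the two are independent. ∎

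## REFERENCES

Arcones, M.A. and Giné, E. (1993), Limit theorems for U-processes, *The Annals of Probability*, **21**, 1494-1542.

Billingsley, P. and Topsøe, F. (1967), Uniformity in weak convergence, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **7**, 1-16.

Blum, J.R. (1955), On the convergence of empiric distribution functions, *The Annals of Mathematical Statistics*, **26**, 527-529.

Cascos, I. and Molchanov, I. (2017), Band depths based on multiple time instances, arXiv:1703.09269.

Chakraborty, A. and Chaudhuri, P. (2014), On data depth in infinite dimensional spaces, *Annals of the Institute of Statistical Mathematics*, **66**, 303-324.

DeHardt, J. (1971), Generalizations of the Glivenko-Cantelli theorem, *The Annals of Mathematical Statistics*, **42**, 2050-2055.

Dümbgen, L. (1992), Limit theorems for the simplicial depth, *Statistics and Probability Letters*, **14**, 119-128.

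Gijbels, I. and Nagy, S. (2015), Consistency of non-integrated depths for functional data, *Journal of Multivariate Analysis*, **140**, 259-282.

Hoeffding, W. (1961), The strong law of large numbers for U-statistics, Institute of Statistics Mimeo Series 302, University of North Carolina.

Kuelbs, J. and Zinn, J. (2015), Half-region depth for stochastic processes, *Journal of Multivariate Analysis*, **142**, 86-105; arXiv:1401.5817.

Liu, P., Zhang, X. and Chen, Y. (2026), Enhancing functional data rankings with shape-adaptive band depths, arXiv:2612.01039.

López-Pintado, S. and Romo, J. (2006), On the concept of depth for functional data, Working Paper 06-30, Universidad Carlos III de Madrid.

Nagy, S. (2012), Data depth, Presentation slides, Charles University, Prague.

Wald, A. (1949), Note on the consistency of the maximum likelihood estimate, *The Annals of Mathematical Statistics*, **20**, 595-601.
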